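# SCHEDULING UNRELATED MACHINES WITH DOUBLING SLOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz and Skutella showed that the minimum total weighted completion time of a non-preemptive schedule on unrelated parallel machines can be approximated within $2+\varepsilon$ under machine-dependent release dates, and within $3/2+\varepsilon$ when all release dates are zero. We give a short proof of both results in their model, where processing times and release dates are integers. The proof is deterministic, uses one linear program of polynomial size, and yields the factors $2$ and $3/2$ without $\varepsilon$. Time is cut into slots whose lengths double from every release date and from every processing time. One inequality for these slots then gives both guarantees. The corresponding bounds for the time-indexed LP relaxation follow in a few lines.

**Key words.** approximation algorithm, scheduling, unrelated machines, linear programming, deterministic rounding

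**AMS subject classifications.** 90B35, 68W25, 90C27

## 1. Introduction

Linear programs with one variable for each unit of time are easy to round, but their size is exponential. The usual remedy is to pass to a fine geometric grid, repeat the analysis, and accept a loss of $1+\varepsilon$. We show that for two classical problems this detour is unnecessary: a coarse grid, suitably placed, loses nothing in the performance guarantee.

The model has a set $J$ of $n$ jobs and $m$ machines. Job $j$ has a rational weight $w_j\ge 0$ and must run without interruption on one machine. On machine $i$ it takes time $p_{ij}$, a positive integer, and may not start before $r_{ij}$, a non-negative integer. Jobs on the same machine must not overlap. The *cost* of a schedule with completion times $C_j$ is $\sum_j w_jC_j$, and OPT denotes the minimum cost. In the notation of [6] this problem is $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$, or $\mathrm R\,|\,|\sum w_jC_j$ if all release dates are zero. An $\alpha$-approximation algorithm finds a schedule of cost at most $\alpha\cdot\mathrm{OPT}$ in polynomial time.

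Schulz and Skutella [10] obtained the guarantees $2+\varepsilon$ and $3/2+\varepsilon$ for these two problems, improving on the factor $16/3$ of Hall, Schulz, Shmoys, and Wein [7]. Chudak [3] found the second result independently. The proof in [10] has three stages. It analyzes a randomized rounding of the time-indexed LP, derandomizes it through formulas for conditional expectations, and transfers the analysis to a second, interval-indexed LP.

The shortest account of the factor $2$ known to us is due to Im and Li [8, Section 2.1]. It covers the first of these stages: the algorithm is randomized, and the data are assumed to be polynomially bounded, an assumption lifted separately at a loss of $1+\varepsilon$. Skutella [12] removed the $\varepsilon$ from both guarantees by convex quadratic programming, as did Sethuraman and Squillante [11] for zero release dates. Smaller factors are known, with considerably longer proofs. Im and Li [8] achieve $1.8786$ with release dates. Without them, a line of work begun by Bansal, Srinivasan, and Svensson [2] has reached $1.3168+\varepsilon$ [13].

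We prove the guarantees $2$ and $3/2$ in one stage, for a deterministic algorithm and integer data of arbitrary size. The only outside result used is that linear programs can be solved in polynomial time [9]. Table 1.1 compares the proofs.

| Proof | With release dates | Without | Program | Ingredients besides the rounding estimate |
|---|---|---|---|---|
| [10] | $2+\varepsilon$ | $3/2+\varepsilon$ | exponential-size LP | second LP and its analysis; derandomization |
| [8, §2.1] | $2+\varepsilon$ | — | exponential-size LP | reduction to polynomial size; derandomization |
| [12] | $2$ | $3/2$ | convex programs | convexity proof; convex optimization; derandomization |
| here | $2$ | $3/2$ | polynomial-size LP | Lemma 2.1 |

TABLE 1.1. *What each approach needs to arrive at a deterministic polynomial-time algorithm.*

What we believe to be new is the choice of slots and its use in Theorems 2.3 and 2.4. The factor $2$ in [10] arises because a job placed at time $t$ is charged $t$ for idle time and $t$ for earlier work. But idle time is needed only up to the last release date $\rho\le t$. We can therefore round $t$ up as far as $\rho+2(t-\rho)$ and still pay only $2t$ in total, so slots may double in length after each release date. For the factor $3/2$, a job that starts at time $S$ in an optimal schedule has $S/2$ to spare. Letting slots double after each *processing time* keeps the rounding error within this amount.

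The other ingredients have earlier sources. Lemma 2.2 is the rounding estimate of [10], together with the padded schedule and the method of conditional expectations from Section 4 of that paper, condensed into a statement about one polynomial. Skutella [12] cuts time at the release dates and charges idle time to them. Intervals that grow geometrically from a release date are familiar in flow-time scheduling, see Bansal and Pruhs [1]. Averaging over the time during which a job runs goes back to Dyer and Wolsey [4], see also [5].

Section 2 contains the complete proof of both approximation results. Section 3 derives the statements of [10] about the time-indexed LP and its randomized rounding, and Section 4 closes with two questions.

## 2. Scheduling with Doubling Slots

Let $H=\max_{i,j}r_{ij}+\sum_j\max_i p_{ij}$. The *anchors* of machine $i$ are $0$ and the numbers $r_{ij}$ and $p_{ij}$ for $j\in J$. Cut the time axis $(0,H]$ of machine $i$ at all points
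$$q+2^\ell-1,\qquad q \text{ an anchor of } i,\quad \ell=0,1,2,\dots$$
The resulting intervals $(a,b]$ are the *slots* of machine $i$. Altogether there are at most $m(2n+1)(1+\log_2H)$ slots, a number polynomial in the input size.

LEMMA 2.1. *If $(a,b]$ is a slot and $q<b$ is an anchor of the same machine, then $q\le a$ and*
$$q+b\le 2a+1. \tag{2.1}$$

*Proof.* No point $q+2^\ell-1$ lies strictly between $a$ and $b$. Taking $\ell=0$ gives $q\le a$. Now put $d=a-q+1$ and take $\ell$ with $d<2^\ell\le2d$. Then $q+2^\ell-1>a$, and hence $b\le q+2^\ell-1\le 2a+1-q$. ∎

Consider a slot $s=(a_s,b_s]$ of machine $i$. Let $\mu_s=(a_s+b_s)/2$ be its midpoint. Let $\rho_s$ be the largest release date on machine $i$ that is at most $a_s$, or $0$ if there is none. We write $p_{js}$ for $p_{ij}$, and call $s$ *available* to job $j$ if $r_{ij}\le a_s$. The following program distributes the jobs over the slots, with $x_{js}$ fixed to $0$ unless $s$ is available to $j$:

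$$
(\mathrm{LP})\qquad
\begin{aligned}
\min\quad & Z(x)=\sum_{j,s}w_j\,x_{js}\,(\rho_s+\mu_s+p_{js})\\
\text{s.t.}\quad & \sum_s x_{js}=1 &&\text{for all } j,\\
& \sum_j p_{js}x_{js}\le b_s-a_s &&\text{for all } s,\\
& x\ge0 .
\end{aligned}
$$

To round a solution, we replace $\mu_s$ in the objective by the work of other jobs that lies ahead of $j$, counting work in the same slot by half. Write $s'\prec s$ if $s'$ is an earlier slot of the same machine, and put
$$
L_{js}(x)=\sum_{k\ne j}\Big(\sum_{s'\prec s}p_{ks'}x_{ks'}+\tfrac12\,p_{ks}x_{ks}\Big),
\qquad
F(x)=\sum_{j,s}w_j\,x_{js}\,\big(\rho_s+L_{js}(x)+p_{js}\big).
$$

> ALGORITHM DOUBLING SLOTS
>
> (1) Find an optimal solution $x$ of (LP).
>
> (2) For each job in turn, change $x$ by moving the whole job to an available slot that minimizes $F$. Slot capacities are ignored in this step.
>
> (3) On each machine, list the jobs in the order of their slots. Start a job of slot $s$ at time $\rho_s$ plus the total processing time of its predecessors in the list. Do this twice, ordering the jobs within each slot first by increasing and then by decreasing index, and return the cheaper schedule.

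The program has polynomial size, and Step (2) evaluates $F$ at most once for each pair of a job and a slot. The algorithm therefore runs in polynomial time.

LEMMA 2.2. *From any feasible solution $x$ of* (LP), *Steps* (2) *and* (3) *produce a feasible schedule of cost at most $Z(x)$.*

*Proof.* The capacity constraints give $L_{js}(x)\le a_s+\frac12(b_s-a_s)=\mu_s$. Thus $F(x)\le Z(x)$ at the outset.

No monomial of $F$ contains two factors belonging to the same job, so $F$ is affine in $(x_{js})_s$ when the other jobs are held fixed. This vector is a convex combination of the unit vectors of the slots available to $j$. The best of these unit vectors does at least as well, so Step (2) never increases $F$.

Both schedules of Step (3) are feasible. A job $j$ in slot $s$ of machine $i$ starts no earlier than $\rho_s\ge r_{ij}$, and jobs do not overlap because $\rho_s$ is non-decreasing along each list. Every other job of slot $s$ precedes $j$ in exactly one of the two schedules. For the final integral vector $\bar x$, the two completion times of $j$ therefore average to $\rho_s+L_{js}(\bar x)+p_{js}$. Hence the two costs average to $F(\bar x)\le Z(x)$. ∎

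It remains to exhibit a cheap feasible solution of (LP). Fix an optimal schedule in which every job starts as early as its release date and its predecessor permit. Its start times are integers, and it ends by time $H$. Let $x^*_{js}$ be the fraction of job $j$ that this schedule processes in slot $s$. These fractions sum to $1$ for each job and respect the capacities. If $x^*_{js}>0$ for a slot $s$ of machine $i$, then $r_{ij}<b_s$, so $s$ is available to $j$ by Lemma 2.1. Thus $x^*$ is feasible.

For the next two proofs, consider a job $j$ that runs during $(S,C]$ in this schedule, and let $p=C-S$. We consider only the slots $s$ with $x^*_{js}>0$, and denote by $u_s$ the midpoint of $(S,C]\cap(a_s,b_s]$. These pieces partition $(S,C]$, so
$$\sum_s x^*_{js}\,u_s=S+\frac p2. \tag{2.2}$$

THEOREM 2.3. *Algorithm* DOUBLING SLOTS *is a deterministic $2$-approximation algorithm for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$.

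*Proof.* Each piece has integral endpoints, so $u_s\ge a_s+\frac12$. Inequality (2.1) for the anchor $\rho_s$ gives
$$\rho_s+\mu_s\le\rho_s+b_s\le 2a_s+1\le 2u_s.$$
By (2.2), job $j$ contributes at most $w_j(2S+p+p)=2w_jC$ to $Z(x^*)$. Hence $Z(x^*)\le 2\,\mathrm{OPT}$, and Lemma 2.2 completes the proof. ∎

THEOREM 2.4. *Algorithm* DOUBLING SLOTS *is a deterministic $3/2$-approximation algorithm for* $\mathrm R\,|\,|\sum w_jC_j$.

*Proof.* Now $\rho_s=0$. If $b_s>C$, then (2.1) applies to the anchor $p\le C$. Since $a_s\le C-1$, it gives
$$b_s\le 2a_s+1-p\le 2C-p=C+S.$$
So every slot ends at most $S$ later than its piece, and it begins no later than its piece. Thus $\mu_s\le u_s+S/2$. By (2.2), job $j$ contributes at most $w_j\big(S+\frac p2+\frac S2+p\big)=\frac32w_jC$ to $Z(x^*)$. Hence $Z(x^*)\le\frac32\mathrm{OPT}$, and Lemma 2.2 completes the proof. ∎

In particular, (LP) becomes a polynomial-size relaxation with gap at most $2$ when its objective is divided by $2$. For zero release dates the same holds with $3/2$.

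## 3. Time-Indexed LP Relaxations

Schulz and Skutella also bound the quality of a time-indexed relaxation $(\mathrm{LP_R})$. It has variables $C_j^{LP}$ and $y_{ijt}\ge0$ for the integers $t$ with $r_{ij}\le t<H$. Put
$$M_j=\sum_{i,t}\frac{y_{ijt}}{p_{ij}}\big(t+\tfrac12\big),\qquad P_j=\sum_{i,t}y_{ijt}.$$
The program minimizes $\sum_jw_jC_j^{LP}$ subject to
$$
\sum_{i,t}\frac{y_{ijt}}{p_{ij}}=1,\qquad C_j^{LP}\ge M_j+\tfrac12P_j,\qquad C_j^{LP}\ge P_j\qquad\text{for all } j,
$$
and to $\sum_jy_{ijt}\le1$ for all $i$ and $t$. Let $Z_{\mathrm R}$ be its optimal value. Setting $y_{ijt}=1$ when our optimal schedule runs $j$ on $i$ during $(t,t+1]$, and $y_{ijt}=0$ otherwise, gives $M_j+\frac12P_j=C_j\ge P_j$. Thus $Z_{\mathrm R}\le\mathrm{OPT}$.

COROLLARY 3.1. *The schedule returned by Algorithm* DOUBLING SLOTS *costs at most $2Z_{\mathrm R}$, even if the constraints $C_j^{LP}\ge P_j$ are omitted. In particular, $\mathrm{OPT}\le 2Z_{\mathrm R}$. If all release dates are zero, then $\mathrm{OPT}\le\frac32Z_{\mathrm R}$ for the full program.*

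*Proof.* Take an optimal solution of $(\mathrm{LP_R})$. For a slot $s$ of machine $i$, let $x_{js}$ be the sum of $y_{ijt}/p_{ij}$ over $a_s\le t<b_s$. This vector is feasible for (LP), for the same reasons as $x^*$. For these values of $t$, inequality (2.1) gives $\rho_s+\mu_s\le2(t+\frac12)$. Therefore
$$Z(x)\le\sum_jw_j(2M_j+P_j)\le 2Z_{\mathrm R}, \tag{3.1}$$
and Lemma 2.2 proves the first claim.

The proof of Lemma 2.2 works for any partition of the time axes into intervals. For the last claim we may thus use the unit slots $(t,t+1]$, with $x_{js}=y_{ijt}/p_{ij}$. Then $\rho_s=0$ and $\mu_s=t+\frac12$, so
$$Z(x)=\sum_jw_j\Big(\big(M_j+\tfrac12P_j\big)+\tfrac12P_j\Big)\le\tfrac32Z_{\mathrm R}. \tag{3.2}$$
Lemma 2.2 yields a schedule of at most this cost. ∎

REMARK 3.2. Theorems 2.2 and 2.3 of [10] are stated for a particular randomized algorithm, and they follow in that form too. Use unit slots, which satisfy (2.1) and hence (3.1). The algorithm of [10] puts job $j$ into slot $s$ with probability $x_{js}=y_{ijt}/p_{ij}$, making these choices pairwise independently. It orders the jobs within each slot at random and starts all jobs as early as possible. Let $X$ be the random $0/1$ assignment. Given $X$, the start times of Step (3) with a random order in each slot have expected cost $F(X)$, and earlier starts can only help. Moreover $\mathrm E[F(X)]=F(x)$, because each quadratic monomial of $F$ involves two different jobs. The expected cost is therefore at most $F(x)\le Z(x)$. This is bounded by (3.1) and, for zero release dates, by (3.2).

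## 4. Concluding Remarks and Open Problems

Both approximation results come from inequality (2.1), applied once to a release date and once to a processing time. We have not revisited the additional results of [10] on fast and on-line algorithms for identical machines.

Two questions remain. First, the number of slots contains a factor $\log H$, whereas the convex programs of [12] have strongly polynomial size. Is there an equally simple choice of slots whose number is polynomial in $n$ and $m$ alone? Second, solving (LP) is the only step of the algorithm that is not elementary. We do not know whether a greedy or local search rule can replace it without weakening the guarantees.
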